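# The price of convergence for relaxed ξ-monotone mixed equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixed equilibrium problems on bounded closed convex subsets of a $q$-uniformly convex Banach space. The bifunction is relaxed $\xi$-monotone, with $\xi$ of rank $k\ge1$ and degree $p\in(1,2]$, and satisfies a Lipschitz-type condition of the same degree. Only evaluations of the bifunction are counted. We give a strongly convergent shrinking projection method whose gap after $n$ evaluations is $O(n^{-\alpha})$, where $\alpha=(p-1)/(k+q)$. If the space contains $\ell_q$ and $p\le q/(q-1)$, no method that converges on all these problems, even weakly, guarantees a rate of smaller order. Under the same hypotheses we determine the optimal exponent for methods that need not converge, and it is always strictly larger. In an infinite-dimensional Hilbert space, with $p=2$ and $k=1$, the two exponents are $1/3$ and $1$.

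**Keywords:** mixed equilibrium problems; relaxed monotonicity; shrinking projection method; strong convergence; oracle complexity

## 1 Introduction

Let $C$ be a nonempty closed convex subset of the unit ball of a real Banach space $E$. Given $f:C\times C\to\mathbb R$ and a convex lower semicontinuous $\varphi:C\to\mathbb R$, put
$$g(x,y)=f(x,y)+\varphi(y)-\varphi(x),\qquad \operatorname{Gap}(x)=\sup_{y\in C}\,(-g(x,y)).$$
The mixed equilibrium problem $MEP(f,\varphi,C)$ asks for $x\in C$ with $\operatorname{Gap}(x)\le0$. We denote its solution set by $\Omega$.

Following Fang and Huang [2], Wangkeeree and Preechasilp [1] call $f$ relaxed $\xi$-monotone if $f(x,y)+f(y,x)\le\xi(y-x)$, where $\xi$ is positively homogeneous of degree $p>1$. Their existence result assumes that $\xi$ is weakly upper semicontinuous along nets. This forces $\xi(w)\le|Pw|^p$ for a bounded linear map $P:E\to\mathbb R^k$ (Lemma 2.1). In that case we say that $\xi$ has *rank* at most $k$.

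Fix $k\ge1$ and $1<p\le2$. We call a problem *admissible* if, for a linear map $P:E\to\mathbb R^k$ with $\|P\|\le1$ and all $x,y,w\in C$,

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le|P(x-y)|^p$;
- (A3) $f(x,w)\le f(x,y)+f(y,w)+\|x-y\|^p+\|y-w\|^p$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The constants are normalizations. Condition (A3) replaces the hemicontinuity assumed in [1]. For $p=2$ it is Mastroeni's Lipschitz-type condition [3].

**Example 1.1** Let $f(x,y)=\langle Ax,y-x\rangle$. Then (A3) holds if $\|Ax-Ay\|\le\|x-y\|^{p-1}$, and (A2) reads $\langle Ax-Ay,x-y\rangle\ge-|P(x-y)|^p$. Up to a constant factor, both hold for $A=A_0+P^*FP$, where $A_0$ is monotone and $A_0$ and $F:\mathbb R^k\to\mathbb R^k$ are $(p-1)$-Hölder.

In [1], solutions are approximated, together with common fixed points, by the shrinking projection method of [4]. The argument gives no rate. It also uses the condition $\xi(w)+\xi(-w)\le0$ of [1, Lemma 3.5], which makes $f$ monotone. Later methods for nonmonotone problems, such as [5–7], assume that a Minty or weak Minty solution exists, and an admissible problem need not have a Minty solution.

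For monotone problems in Hilbert spaces, convergence and speed are compatible. Halpern's iteration converges strongly [8] with residual $O(1/n)$ [9], and Diakonikolas [10] carried this rate, up to a logarithm, to Lipschitz monotone variational inequalities. For arbitrary Lipschitz maps in $\mathbb R^k$, $k\ge2$, finding an $\varepsilon$-fixed point takes $\Theta(\varepsilon^{1-k})$ evaluations [11–13].

We ask how fast a convergent method can be for relaxed $\xi$-monotone problems. A *method* knows $C,\varphi,P,p$ and learns about $f$ by *evaluations*: it chooses $x\in C$ and receives $f(x,\cdot)$. After $n$ evaluations it outputs $x_n\in C$. All other computation, including convex minimization, is free. In the lower bounds, methods may be randomized and their rules are assumed measurable. Put
$$\alpha=\frac{p-1}{k+q},\qquad \frac1\beta=\max\Big\{\frac{k-1+q}{p},\ \frac{k-1}{p-1}\Big\}.\tag{1.1}$$
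Then $\alpha<\beta$. We prove the following.

1. If $E$ is $q$-uniformly convex, a shrinking projection method converges strongly on every admissible problem, with gap $O(n^{-\alpha})$ (Theorem 4.2).
2. If $E$ contains an isomorphic copy of $\ell_q$ and $p\le q/(q-1)$, no weakly convergent method guarantees a rate of smaller order (Theorem 5.2).
3. Without the requirement of convergence, and under the same respective hypotheses, the rate $n^{-\beta}$ is attainable up to logarithms and cannot be improved (Theorems 3.3 and 5.3).

For $q=2$ the restriction on $p$ is void. We do not treat the fixed point constraints of [1].

Section 2 collects the tools. Section 3 computes approximate solutions, Section 4 proves strong convergence, and Section 5 gives the lower bounds. Section 6 applies the results to Hilbert and Lebesgue spaces.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. For $2\le q<\infty$, the space $E$ is *$q$-uniformly convex* if, for some $\kappa\in(0,1]$,
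$$\|x\|^q+\|y\|^q-2\|(x+y)/2\|^q\ge\kappa\|x-y\|^q\qquad(x,y\in E).\tag{2.1}$$
This is assumed in Sections 3 and 4, where implied constants depend only on $k,p,q,\kappa$. Note that $g$ satisfies (A1)–(A4) whenever $f$ does.

**Lemma 2.1** *If $\xi$ is positively homogeneous of degree $p$ and upper semicontinuous at $0$ in the weak topology, then $\xi(w)\le|Pw|^p$ for some $k$ and some bounded linear $P:E\to\mathbb R^k$.*

*Proof* Since $\xi(0)=0$, the set $\{\xi<1\}$ contains a weak neighbourhood $\{w:|Pw|<1\}$. By homogeneity, $\xi(w)<t^p$ whenever $t>|Pw|$. □

**Lemma 2.2** *Assume (2.1), and let $H$ be the sum of a convex function and $\gamma\|\cdot-a\|^q$, $\gamma>0$. If $x$ minimizes $H$ on a convex set $D$, then $H(y)\ge H(x)+\gamma\kappa\|y-x\|^q$ for $y\in D$.*

*Proof* Combine (2.1) with $H((x+y)/2)\ge H(x)$. □

**Lemma 2.3**

(i) [14] *Let $G(y)$, $y\in C$, be weakly compact sets with $\operatorname{co}\{y_1,\dots,y_m\}\subset\bigcup_iG(y_i)$ for all finite families. Then $\bigcap_yG(y)\ne\emptyset$.*

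(ii) [15] *A convex subset of a finite-dimensional convex body $V$ that misses the centroid of $V$ has volume at most $(1-1/e)\operatorname{vol}V$.*

(iii) [16] *If finitely many concave functions on a convex set have pointwise minimum at most $a$, then so has one of their convex combinations.*

A *Brouwer function* is a map $\chi:\{1,\dots,n\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ such that $j+\chi(j)$ stays in the grid and points at $\ell_\infty$-distance one never have opposite nonzero values. Every such function has a zero.

**Lemma 2.4** [13, Theorem 2.2] *For fixed $k\ge2$, a randomized algorithm that finds a zero of every Brouwer function reads, in the worst case, $\Omega(n^{k-1})$ values in expectation.*

For $k=1$, counting the leaves of a ternary decision tree for the functions $\operatorname{sign}(j^*-j)$ gives the bound $\Omega(\log n)$.

## 3 Existence and computation of approximate solutions

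In this section and the next, the problem is admissible.

**Lemma 3.1**

(i) *Let $x\in C$ and $0<h\le1$. If $g(w,x)\le bh$ for all $w\in C$ with $\|w-x\|\le2h$, then $\operatorname{Gap}(x)\le b+8h^{p-1}$.*

(ii) *The set $\Omega$ is nonempty, and each set $\Omega\cap P^{-1}(z)$ is convex. If $\operatorname{Gap}(x_n)\to0$, all weak cluster points of $\{x_n\}$ lie in $\Omega$.*

*Proof* (i) For $y\in C$ put $w=x+h(y-x)$. By (A1), (A4) and (A3),
$$hg(x,y)\ge g(x,w)\ge-g(w,x)-2(2h)^p.$$

(ii) The sets $G(y)=\{x\in C:g(y,x)\le|P(y-x)|^p\}$ are weakly compact, and their intersections with $P^{-1}(z)$ are convex. By (A2), and by (i) with $h\to0$, we have $\Omega=\bigcap_yG(y)$.

If $x=\sum\mu_iy_i$ is a convex combination, then $0\le\sum\mu_ig(x,y_i)$. So $x\in G(y_i)$ for some $i$, and Lemma 2.3(i) gives $\Omega\neq\emptyset$. This is the KKM argument of [1, 2]. For the last assertion, pass to the limit in $g(y,x_n)\le\operatorname{Gap}(x_n)+|P(y-x_n)|^p$. □

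The next lemma combines dual extrapolation [17] with cutting-plane certificates [18]. Its output is an expected solution in the sense of [19].

**Lemma 3.2** *Let $D\subset C$ be nonempty, closed and convex, and lie within distance $r$ of a subspace $W$ of dimension $d$. Let $\Psi$ be continuous and convex, and let $0<h\le\min\{r,1\}$. With $O\big((d+1)^{q+1}(r/h)^q\log(2(d+1)/h)\big)$ evaluations one can find finitely many points $b_t\in D$ and convex weights $\mu_t$ such that*
$$\sum_t\mu_t\big[\Psi(b_t)-g(b_t,y)\big]-\Psi(y)\le4h^p\qquad(y\in D).\tag{3.1}$$

*Proof* We call a function of $y$ of the form on the left of (3.1) a certificate. Certificates are concave and upper semicontinuous, and they form a convex set.

Step 1. Let $D'\subset D$ be closed and convex, of diameter at most $\rho$, and let $a\in D'$. Put $H_0=\kappa^{-1}h^{p-q}\|\cdot-a\|^q$ and
$$u_t=\arg\min_{D'}H_t,\qquad b_t=\arg\min_{D'}\big(H_t+g(u_t,\cdot)+\Psi\big),\qquad H_{t+1}=H_t+g(b_t,\cdot)+\Psi.$$
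Write $s_1=\|u_t-b_t\|$ and $s_2=\|b_t-u_{t+1}\|$. By (A3),
$$g(b_t,u_{t+1})\ge g(u_t,u_{t+1})-g(u_t,b_t)-s_1^p-s_2^p.$$
Applying Lemma 2.2 at $b_t$ and then at $u_t$, we get
$$H_{t+1}(u_{t+1})\ge H_t(u_t)+\Psi(b_t)+\sum_{i=1}^2(h^{p-q}s_i^q-s_i^p)\ge H_t(u_t)+\Psi(b_t)-2h^p.$$
Sum over $T=\lceil\kappa^{-1}(\rho/h)^q\rceil$ steps and use $H_T(u_T)\le H_T(y)$. Equal weights then give a certificate that is at most $3h^p$ on $D'$. This settles the case $d=0$.

Step 2. An Auerbach basis gives a projection $\Pi$ onto $W$ with $\|\Pi\|\le d$. Thus $\|y-\Pi y\|\le(d+1)r$ on $D$. Put $D_1=D$. While $D_s\ne\emptyset$, let $\omega$ be the centroid of $V_s=\Pi D_s+hB_W$, where $B_W$ is the closed unit ball of $W$.

The set $D'=\{y\in D:\|\Pi y-\omega\|\le h\}$ is nonempty and has diameter at most $2(d+2)r$. Let $\Gamma_s$ be its certificate from Step 1, and put
$$D_{s+1}=\{y\in D_s:\Gamma_s(y)\ge4h^p\}.$$
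Then $\omega\notin V_{s+1}$. Also $V_1\subset(d+1)B_W$, and each nonempty $V_s$ contains a ball of radius $h$. By Lemma 2.3(ii), $D_s$ is empty after $O(1+d\log((d+1)/h))$ rounds. At that point $\min_s\Gamma_s<4h^p$ on $D$, and Lemma 2.3(iii) gives (3.1). □

**Theorem 3.3** *Let $E$ be $q$-uniformly convex. For small $\varepsilon>0$, a deterministic method finds a point with gap at most $\varepsilon$ for every admissible problem, using at most $\varepsilon^{-1/\beta}(\log(1/\varepsilon))^{O(1)}$ evaluations.*

*Proof* We use recursive regularization, as in [20], with regularizers that neighbouring values of $Px$ can share. It suffices to reach gap $O(\varepsilon\log(1/\varepsilon))$ when $\varepsilon=h_0^p$ and $h_0$ is a small power of two.

Put $h_j=2^{-j}h_0$ and $\eta_j=h_j^p$. Let $J$ be the largest integer with $h_J^{p-1}\ge\varepsilon$, so that $J\asymp\log(1/\varepsilon)$. Fix $K>3$ with $2^{1-p}(K+2)\le K-3$, and set
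$$\Lambda=13+9kK,\qquad M=2\Lambda+2\sup_{t\ge0}\big[(K-3)(t+\Lambda)^p-(K-2)t^p\big].$$
We take $J$ large compared with these constants.

Step 1: construction. A *node* of level $j\in\{0,\dots,J\}$ is a pair $(j,c)$ with $c\in h_j\mathbb Z^k\cap[-2,2]^k$. Its parent is obtained by rounding the coordinates of $c$ down to level $j-1$. We attach a point $x_{j,c}$ to each node, level by level.

The nodes of level $0$ are *live*. A live node is *small* if $|Px_{j,c}-c|\le\Lambda h_j$. A node of positive level is live if its parent is small. At nodes that are not live we put $x_{j,c}=0$. Define
$$R_l(x;z)=\min_\lambda\Big\{\varepsilon\Big\|x-\sum\lambda_{i,c}x_{i,c}\Big\|+\eta_l\sum e^{|c-z|/(Jh_i)}\lambda_{i,c}^2\Big\},$$
where the $\lambda_{i,c}$ are real and the sums run over the nodes of level $i\le l$. This function is nonnegative, convex and $\varepsilon$-Lipschitz in $x$. Moreover,
$$R_l(x_{i,c};z)\le2\eta_l\qquad\text{if } i\le l\text{ and }|c-z|\le3\sqrt k\,h_i.\tag{3.2}$$
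If $|z-z'|\le\theta Jh_l$ with $\theta\le1/2$, and $y=(x+x')/2$, then
$$R_l(x;z')\le2R_l(x;z),\qquad R_l(y;z)+R_l(y;z')\le(1+\theta^2)\big(R_l(x;z)+R_l(x';z')\big).\tag{3.3}$$
Indeed, corresponding exponential weights $a,a'$ satisfy $|\log(a/a')|\le\theta$, which gives the first inequality. For the second, average the minimizing coefficients and use
$$(a+a')\Big(\frac{\lambda+\lambda'}2\Big)^2\le\frac{(a+a')^2}{4aa'}(a\lambda^2+a'\lambda'^2)\le(1+\theta^2)(a\lambda^2+a'\lambda'^2).$$

Define $\tilde R_l$ in the same way, using only the nodes with $|c-z|\le J^3h_i$. On $C$ we have $R_l\le\varepsilon$. The omitted weights exceed $e^{J^2}$, while $1/\eta_l$ and the number of nodes are $e^{O(J)}$. Hence the omitted minimizing coefficients have absolute sum at most $e^{O(J)-J^2/2}$, and
$$R_l\le\tilde R_l\le R_l+\eta_J/J\qquad\text{on }C.$$

At a live node $(j,c)$ we apply Lemma 3.2 with $h=h_j$, $r=(J+1)\eta_j/\varepsilon$ and
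$$\Psi=K|P\cdot-c|^p+\sum_{l<j}\tilde R_l(\cdot\,;c),\qquad D=\{y\in C:\tilde R_{j-1}(y;c)\le(J+1)\eta_j\}.$$
For $j=0$ we take $D=C$ and $W=\{0\}$. For $j\ge1$, the set $D$ contains the parent's point, and $W$ is the span of the $J^{O(1)}$ points occurring in $\tilde R_{j-1}(\cdot\,;c)$.

Put $x=x_{j,c}=\sum\mu_tb_t\in D$. By (A2),
$$-g(b_t,y)\ge g(y,b_t)-2|Pb_t-c|^p-2|Py-c|^p.$$
So (3.1) and convexity give
$$g(y,x)+\sum_{l<j}\big[R_l(x;c)-R_l(y;c)\big]+(K-2)|Px-c|^p-(K+2)|Py-c|^p\le5\eta_j\tag{3.4}$$
for all $y\in C$ with $R_{j-1}(y;c)\le J\eta_j$. When $j=0$ there is no restriction on $y\in C$.

Step 2: comparison of two nodes. Let $(i,c')$ and $(j,c)$ be live, with $i\le j$ and $|c-c'|\le3\sqrt k\,h_i$. Denote their points by $x'$ and $x$, and put $\zeta'=Px'-c'$ and $\zeta=Px-c$. Suppose that $R_l(x;c)$ and $R_l(x';c')$ are at most $M\eta_l$ for all $l<i$. We claim that
$$\tfrac12\sum_{i\le l<j}R_l(x;c)+(K-2)(|\zeta|^p+|\zeta'|^p)-(K-3)|\zeta+\zeta'|^p\le\Lambda\eta_i.\tag{3.5}$$

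The midpoint $y=(x+x')/2$ may be used in (3.4) at both nodes. Indeed, if $i\ge1$, then (3.3) and convexity bound $R_{i-1}(y;c')$ and $R_{i-1}(y;c)$ by $6M\eta_i$. If $j>i$, then (3.2) and $x\in D$ give $R_{j-1}(y;c)\le(J+9)\eta_j/2$.

Add the two inequalities (3.4), whose right sides total at most $10\eta_i$, and estimate as follows.

- By (A1) and (A4), $g(y,x)+g(y,x')\ge0$.
- For $l<i$, use (3.3) with $\theta=3\sqrt k\,h_i/(Jh_l)$. The terms containing $R_l$ add up to at least $-2M\theta^2\eta_l\ge-18kMJ^{-2}\eta_i$. Together they contribute at least $-\eta_i$.
- For $i\le l<j$, convexity and (3.2) give $R_l(x;c)-R_l(y;c)\ge\frac12R_l(x;c)-\eta_l$. Also $\sum_{l\ge i}\eta_l\le2\eta_i$.
- The parallelogram law and $p\le2$ give $|Py-c|^p+|Py-c'|^p\le2^{1-p}(|\zeta+\zeta'|^p+|c-c'|^p)$.

This proves (3.5).

Step 3: a uniform bound. Every live node satisfies
$$R_l(x_{j,c};c)\le M\eta_l\qquad(l<j).\tag{3.6}$$
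We use induction on $j$ and, for fixed $j$, on $l$. The induction hypotheses allow us to apply (3.5) to $(j,c)$ and its ancestor of level $l$. That ancestor is small, so $|\zeta'|\le\Lambda h_l$. The definition of $M$ now gives (3.6).

Step 4: the search. For a node $(J,z)$, let $(j,c)$ be the deepest live node among it and its ancestors, and put $F(z)=c-Px_{j,c}$. Extend $F$ multilinearly on the grid cells. On the faces $z_i=\pm2$ we have $\pm F_i>0$, so $F$ has Brouwer degree one on the cube.

Bisect a longest side repeatedly. Stop if $F$ vanishes on the cut, and otherwise keep a half of nonzero degree. The degree depends only on boundary values. So, by evaluating $F$ on $O(J)$ coordinate hyperplanes, we find vertices of one cell whose $F$-values have $0$ in their convex hull.

Among the live nodes associated with these vertices, choose $(i,c')$ of least level. One of the associated nodes $(j,c)$ satisfies $\langle\zeta,\zeta'\rangle\le0$, and hence $|\zeta+\zeta'|^p\le|\zeta|^p+|\zeta'|^p$. By (3.5), $|\zeta'|^p\le\Lambda\eta_i$, so $(i,c')$ is small. Since it is a deepest live node, $i=J$.

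Let $x'$ be its point, and let $w\in C$ satisfy $\|w-x'\|\le2h_J$. By (3.6), $R_{J-1}(w;c')\le(4M+2)\eta_J$. So (3.4) applies and gives $g(w,x')=O(J\eta_J)$. Lemma 3.1(i) yields $\operatorname{Gap}(x')=O(J\varepsilon)$.

Step 5: the cost. We compute nodes only when they are needed, and store them. A node $(j,c)$ depends directly only on nodes of levels $i<j$ within distance $J^3h_i$ of $c$. By downward induction, all needed nodes of level $i$ lie within $2J^3h_i$ of the hyperplanes used. There are at most $J^{O(1)}h_i^{1-k}$ of them. The total cost is therefore at most
$$J^{O(1)}\sum_{i=0}^Jh_i^{1-k}\big(h_i^{p-1}/\varepsilon\big)^q.$$
The terms form a geometric progression. The first is $\varepsilon^{-(k-1+q)/p}$ and the last is $O(\varepsilon^{-(k-1)/(p-1)})$. □

## 4 Strong convergence theorem

Let $Q\subset\mathbb R^k$ be a closed cube of side $h\le1$. Consider the following shrinking projection scheme, with an extragradient step as in [5, 21]:
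$$\begin{cases}D_0=\{x\in C:Px\in Q\},\\ u_t=\arg\min_{x\in D_t}\|x\|,\\ v_t=\arg\min_{y\in C}\{g(u_t,y)+6\|y-u_t\|^p\},\\ D_{t+1}=\{x\in D_t:g(v_t,x)\le(\|v_t-u_t\|+\sqrt k\,h)^p\}.\end{cases}\tag{4.1}$$
We discard $Q$ if some $D_t$ is empty. Otherwise we return $(u,v)=(u_t,v_t)$ as soon as $\|u_{t+1}-u_t\|\le h$.

**Lemma 4.1** *Scheme (4.1) stops after $O(h^{-q})$ evaluations. A returned pair satisfies $\|u-v\|=O(h)$ and $\operatorname{Gap}(v)=O(h^{p-1})$. If $x^*\in\Omega$ and $Px^*\in Q$, then a pair is returned and $\|u\|\le\|x^*\|$.*

*Proof* By Lemma 2.2, each step that does not stop raises $\|u_t\|^q$ by at least $\kappa h^q$. By (A2), $x^*$ belongs to every $D_t$. This proves the first and last assertions.

At a returned pair put $d=\|v-u\|$ and $x=u_{t+1}$. The definition of $v$, condition (A3) and $x\in D_{t+1}$ give
$$6d^p-6h^p\le g(u,x)-g(u,v)\le(d+\sqrt k\,h)^p+d^p+(d+h)^p\le5d^p+(2k+2)h^p.$$
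Thus $d=O(h)$. For $y\in C$ and $w=v+h(y-v)$ we obtain
$$hg(v,y)\ge g(v,w)\ge g(u,w)-g(u,v)-d^p-(2h)^p\ge-6\|w-u\|^p-d^p-(2h)^p.$$
The right side is $-O(h^p)$. □

Different cubes may approximate different solutions, so we need a consistent choice among them. We use a leftmost-path rule, a device familiar from computability theory.

Put $K(Q,r)=\{x\in C:Px\in Q,\ \|x\|\le r\}$. The *path* of a nonempty set $X\subset C$ starts at $(Q_0,r_0)=([-1,1]^k,1)$. Given $(Q_i,r_i)$, list the pairs $(Q,r)$ in which $Q$ is one of the $2^k$ closed dyadic children of $Q_i$ and $r\in\{r_i-2^{-i-1},r_i\}$. Use a fixed order in which all pairs with the smaller radius come first. Let $(Q_{i+1},r_{i+1})$ be the first pair for which $K(Q,r)$ meets $X$.

**The method.** In round $m=1,2,\dots$, run (4.1) on all dyadic subcubes of $[-1,1]^k$ of side $2^{1-m}$. Let $X_m$ be the set of returned points $u$. It is nonempty by Lemmas 3.1 and 4.1. Choose a returned pair $(u^m,v^m)$ with $u^m\in K(Q_m,r_m)$, where the path is that of $X_m$. The output $x_n$ is the point $v^m$ of the last completed round, and is arbitrary before the first round ends.

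**Theorem 4.2** *Let $E$ be $q$-uniformly convex. For every admissible problem, $\{x_n\}$ converges strongly to a point of $\Omega$. Moreover $\operatorname{Gap}(x_n)\le c\,n^{-\alpha}$ for $n\ge n_0$, where $c$ and $n_0$ depend only on $k,p,q,\kappa$.*

*Proof* The first $m$ rounds cost $O(2^{m(k+q)})$ evaluations, and $\operatorname{Gap}(v^m)=O(2^{-m(p-1)})$. This gives the rate.

Fix a dyadic cube $Q$ and a radius $r$. If $\Omega$ meets $K(Q,r)$, then so does $X_m$ for all large $m$, by Lemma 4.1. Conversely, if $X_m$ meets the weakly compact set $K(Q,r)$ infinitely often, then so does $\Omega$, by Lemmas 4.1 and 3.1(ii). Hence each finite initial part of the path of $X_m$ eventually agrees with the path $(Q_i,r_i)$ of $\Omega$.

Let $\{z^*\}=\bigcap_iQ_i$ and $r^*=\lim r_i$. Then $Pu^m\to z^*$ and $\limsup\|u^m\|\le r^*$.

By induction on $i$, every $x\in\Omega$ with $Px\in Q_i$ has $\|x\|\ge r_i-2^{-i}$. So all points of the convex set $\Omega\cap P^{-1}(z^*)$ have norm at least $r^*$. Every weak cluster point of $\{u^m\}$ lies in this set and has norm at most $r^*$. By strict convexity there is only one such point, say $x^*$. Thus $u^m\rightharpoonup x^*$ and $\|u^m\|\to\|x^*\|$. The Kadec–Klee property gives $u^m\to x^*$, and hence $v^m\to x^*$. □

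## 5 Lower bounds

In this section we assume:

(H) $2\le q<\infty$, $\ 1<p\le q':=q/(q-1)$, and $E$ contains a subspace isomorphic to $\ell_q$.

We write $\Delta$ for the difference between the values of a quantity at two points. We shall construct operators $A$ on bounded closed convex subsets of $\ell_q$, with $k$ distinguished coordinates $z$, such that
$$\|\Delta A\|=O(\|\Delta x\|^{p-1}),\qquad\langle\Delta A,\Delta x\rangle\ge-O(|\Delta z|^p).\tag{5.1}$$
Such an operator gives an admissible problem in $E$ with $\varphi=0$. To see this, embed the set in the unit ball, extend the coordinates $z$ by the Hahn–Banach theorem, and divide $\langle Ax,y-x\rangle$ by a constant. Gaps change only by that constant.

By considering $|\Delta z|\le h$ and $|\Delta z|>h$ separately, we have, for fixed $\gamma>0$ and bounded $u\ge0$,
$$h^{p-1}u|\Delta z|\le\gamma h^pu^2+O(|\Delta z|^p).\tag{5.2}$$

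Let $Z=[-1,1]^k$ and $1/h\in\mathbb N$. Let $\theta_c(z)$, $c\in h\mathbb Z^k\cap Z$, be the multilinear hat functions. A vertex $c$ is *active* at $z$ if $\theta_c(z)>0$. At most $2^k$ vertices are active at any point.

The next lemma places a chain of $m$ hidden coordinates at each vertex. Revealing one coordinate per evaluation is an idea of Nemirovsky and Yudin [22]. Here the chains must also satisfy (5.1) jointly.

**Lemma 5.1** *Given $h$ and positive integers $m,d$, choose indices $\iota_{c,i}$, $1\le i\le m$, independently and uniformly from disjoint sets of size $d$. Let $Y$ be the ball of radius $\rho=2h(2^km)^{1/q}$ in the $\ell_q$-space over the union of these sets. There are maps $B:Z\times Y\to\ell_{q'}$ and $o_c:Z\times Y\to\mathbb R$, depending on the indices, with the following properties. The implied constants are independent of $h,m,d$.*

(C1) *$0\le o_c\le\theta_c(z)$, $\ \|B\|\le2h^{p-1}$, and $\|\Delta B\|+h^{p-1}\|\Delta o\|_2=O((|\Delta z|+\|\Delta y\|)^{p-1})$.*

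(C2) *$\langle\Delta B,\Delta y\rangle\ge2^{-k-2}h^p\|\Delta o\|_2^2-O(|\Delta z|^p)$.*

(C3) *If $\sup_{y'\in Y}\langle B(z,y),y-y'\rangle\le2^{-k-2}h^p$, then $\sum_co_c(z,y)\ge1/2$.*

(C4) *Let $N$ points be chosen successively, using the earlier values of $(B,o)$ and data independent of the indices. With probability tending to $1$ as $d\to\infty$, uniformly in the rule of choice, $o_c\ne0$ at one of these points only if $c$ was active at $m$ earlier ones.*

We call $(B,o)$ a *chain system* of mesh $h$ and length $m$.

*Proof* Put $\vartheta=2^{-k-2}$, $\delta=\vartheta/(2m+1)$ and $\tau_{c,i}=y(\iota_{c,i})/h+2i\delta$. Let $\pi\ge0$ be the least number such that
$$S:=\sum_c\big(\theta_c-\pi-\min_i\tau_{c,i}\big)_+\le1+\min\{\pi,1\}.$$
The sum is strictly decreasing in $\pi$ while it is positive. So $\pi$ is a continuous piecewise affine function of $(\theta,\tau)$, and equality holds if $\pi>0$. Define
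$$\mu_{c,0}=\theta_c-\pi,\qquad\mu_{c,i}=\min\{\mu_{c,i-1},\tau_{c,i}\},\qquad\lambda_{c,i}=\mu_{c,i-1}-\mu_{c,i},$$
$$o_c=(\mu_{c,m}-\vartheta)_+,\qquad B=-h^{p-1}\sum_{c,i}\lambda_{c,i}\,e^*_{\iota_{c,i}}.$$
With $M_c=\sum_i\lambda_{c,i}$ we have $\|\lambda\|_1=\sum_cM_c=S\le2$.

Step 1. We prove that
$$-\langle\Delta\lambda,\Delta\tau\rangle\ge\tfrac12\|\Delta\lambda\|_2^2+2^{-k-2}\|\Delta o\|_2^2-\tfrac12\|\Delta\theta\|_2^2.\tag{5.3}$$
Join the two values of $(\theta,\tau)$ by a segment. Split it into finitely many intervals on which all quantities are affine and all the above comparisons have constant outcome. On each interval, either $\lambda_{c,i}\equiv0$ or $\mu_{c,i}\equiv\tau_{c,i}$. In both cases
$$-\dot\lambda_{c,i}\dot\tau_{c,i}=\tfrac12\big(\dot\lambda_{c,i}^2+\dot\mu_{c,i}^2-\dot\mu_{c,i-1}^2\big).$$
Summing, and using $\mu_{c,m}=\theta_c-\pi-M_c$, we get
$$-\langle\dot\lambda,\dot\tau\rangle=\tfrac12\|\dot\lambda\|_2^2+\tfrac12\|\dot\theta-\dot M\|_2^2+\dot S\dot\pi-\tfrac12\|\dot\theta\|_2^2.$$
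If $\pi\ge1$, then $\dot S=0$ and $o\equiv0$. If $\pi<1$, then $\dot S\dot\pi=\dot\pi^2$. In that case $|\dot o_c|\le|\dot\theta_c-\dot M_c|+|\dot\pi|$, and at most $2^{k+1}$ of the $\dot o_c$ are nonzero. So the two middle terms always total at least $2^{-k-2}\|\dot o\|_2^2$. Integration and Jensen's inequality give (5.3).

Since $\|\Delta\theta\|_2=O(\min\{1,|\Delta z|/h\})$, property (C2) follows.

Step 2. Only the Hölder estimate in (C1) needs proof. Put $r=(|\Delta z|+\|\Delta y\|)/h$. By boundedness we may assume $r\le1$. Let $X=\|\Delta\lambda\|_{q'}$. Interpolation and (5.3) give
$$X^q\le\|\Delta\lambda\|_1^{q-2}\|\Delta\lambda\|_2^2=O(Xr+r^2).$$
Hence $X=O(r^{1/(q-1)})=O(r^{p-1})$, because $p\le q'$. Then (5.3) gives $\|\Delta o\|_2=O(r^{p/2})=O(r^{p-1})$.

Step 3. Let $M_*$ be the sum of $M_c$ over the active vertices. Hölder's inequality gives $2M_*\le(\rho/h)\|\lambda\|_{q'}$. If $\lambda_{c,i}>0$, then $\tau_{c,i}\le\theta_c-\pi$. So $\langle\lambda,\tau\rangle\le M_*-\pi S\le M_*-\pi$. The supremum in (C3) is therefore at least
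$$h^p\big((\rho/h)\|\lambda\|_{q'}-\langle\lambda,\tau\rangle\big)\ge h^p(M_*+\pi).$$
On the other hand, $\sum_co_c\ge1-2^k\pi-M_*-2^k\vartheta$. This proves (C3).

Step 4. Say that $\iota_{c,i}$ is *exposed* at the $i$th point at which $c$ is active. Call a point *regular* if $|y(\iota_{c,i})|<\delta h$ for all indices not exposed earlier.

At a regular point the corresponding $\tau_{c,i}$ lie in $(0,\vartheta)$ and increase with $i$. For inactive $c$ they have no effect on $\pi$, $\lambda$ or $o$. For active $c$ only the first of them, which is now exposed, has an effect, and it forces $o_c=0$. So it suffices to show that all $N$ points are regular with high probability.

Run a second process in which the terms that are still unexposed are replaced by $+\infty$. The two processes choose the same points up to and including the first irregular one. In the second process the unexposed indices are uniform, given the past. A point of $Y$ has at most $(\rho/(\delta h))^q$ coordinates of modulus at least $\delta h$. Hence an irregular point occurs with probability at most $N(\rho/(\delta h))^q/d$. □

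We can now prove the main lower bound.

**Theorem 5.2** *Assume (H), and let $0<\omega_n\to0$. For every method there is an admissible problem on which, almost surely, at least one of the following fails:*

(a) *$\{x_n\}$ converges weakly;*

(b) *$\operatorname{Gap}(x_n)=O(\omega_nn^{-\alpha})$.*

*Proof* We construct a random problem with an extra coordinate $s$. At the $t$th accuracy level, approximate solutions must have $s$ near $\sigma_t=(-1)^t$, except near one hidden cell $N_t$. A method satisfying (b) has too little time to find that cell.

Step 1: construction. We choose powers of two
$$h'_1,\ \gamma_1,\ h_1,\ h'_2,\ \gamma_2,\ h_2,\ \dots$$
in this order. Each is at most half its predecessor and small enough in terms of the earlier ones, as required below. Put $h_0=2$, $n_0=0$ and $N_0=Z$. For a cube $N$, let $aN$ denote the concentric cube scaled by $a$.

Let $N_t$ be chosen uniformly among the $L_t=(h_{t-1}/(4h_t))^k$ closed cells of mesh $h_t$ in $\frac14N_{t-1}$. Generation $t$ uses two chain systems, whose indices are independent of all other choices.

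- The first has mesh $h'_t$, length $n_{t-1}+1$ and ball $Y'_t$. We take $h'_t$ so small that the radius is at most $2^{-t}$. Let $O_t$ be the sum of its functions $o_c$.
- The second has mesh $h_t$, ball $Y_t$ and functions $o^t_c$. Its length $m_t$ is the largest for which the radius is at most $2^{-t}$.

Define $n_t$ by $n_t+1=\lfloor2^{-t}4^{-k}m_tL_t\rfloor$, and put $\varepsilon_t=2^{-t-3}h_t^{p-1}$. With the earlier parameters fixed, $n_t\asymp h_t^{-k-q}$ and $\varepsilon_t\asymp n_t^{-\alpha}$ as $h_t\to0$. So we may arrange that
$$m_t>n_{t-1},\qquad n_t>n_{t-1},\qquad t\,\omega_{n_t}n_t^{-\alpha}\le\varepsilon_t\le\gamma_t.\tag{5.4}$$
We choose $d$ for both systems so that (C4), with $N=n_t+1$, fails with probability at most $2^{-t}$. No other estimate depends on $d$.

Let $C=Z\times[-2,2]\times\prod_t(Y'_t\times Y_t)$, with first coordinates $(z,s)$. Put
$$a_t=\Big(1-2\sum_{c\text{ vertex of }N_t}o^t_c\Big)_+,\qquad b_t=O_t\operatorname{dist}(z,\tfrac14N_{t-1}),\qquad w_t=z-\operatorname{proj}_{\frac12N_{t-1}}z.$$
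The operator $A_t$ has the maps $B$ of its two chain systems as its $Y'_t$- and $Y_t$-components. Its only other components are
$$A_t^z=(h'_t)^{p-1}O_tw_t+h_t^{p-1}a_t(s-\sigma_t)e_1,\qquad A_t^s=\big(\gamma_t(h'_t)^pb_t^2+\gamma h_t^pa_t^2\big)(s-\sigma_t),$$
where $\gamma>0$ is a small constant depending on $k$. Let $A=\sum_t2^{-t}A_t$.

Step 2: $A$ satisfies (5.1). It suffices to check this for $A_t$, uniformly in $t$. The Hölder bound follows from (C1). For the other bound, put $r=s-\sigma_t\in[-3,3]$ and use the identity
$$(a^2r-a'^2r')(r-r')=(ar-a'r')^2-(a-a')^2rr'.$$
It gives
$$\Delta A_t^s\,\Delta s\ge\gamma h_t^p|\Delta(a_tr)|^2-9\gamma h_t^p|\Delta a_t|^2-9\gamma_t(h'_t)^p|\Delta b_t|^2.$$
Since $w_t$ is bounded and monotone,
$$\langle\Delta A_t^z,\Delta z\rangle\ge-O\big((h'_t)^{p-1}|\Delta O_t||\Delta z|\big)-h_t^{p-1}|\Delta(a_tr)||\Delta z|.$$
Here $|\Delta a_t|$ and $|\Delta O_t|$ are $O(\|\Delta o\|_2)$ for the respective systems, and $|\Delta b_t|=O(|\Delta O_t|+|\Delta z|)$. Add (C2) for both systems and apply (5.2). For small $\gamma$ and $\gamma_t$, all negative terms are absorbed up to $O(|\Delta z|^p)$.

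Step 3: if $\operatorname{Gap}(x)\le\gamma_{t+1}$, then $A_u^z(x)=0$ and $A_u^s(x)=0$ for all $u\le t$.

By induction this holds for $u<t$. Since $C$ is a product, we may test the gap by moving one component at a time. Write $o(1)$ for quantities that tend to zero with $\gamma_{t+1}$ when the earlier parameters are fixed, uniformly in $x$, the random choices and the later parameters. Then $A_{t+1}^s$, the second term of $A^z_{t+1}$, and the total $(z,s)$-component of the later generations are all $o(1)$.

Moving $s$ to $\sigma_t$ shows that $a_t(s-\sigma_t)=o(1)$. By (C3), $O_{t+1}\ge1/2$. Now move $z$ to the centre $z_t$ of $N_t$. We have
$$\langle w_t,z-z_t\rangle\ge0,\qquad\langle w_{t+1},z-z_t\rangle\ge\operatorname{dist}(z,\tfrac12N_t)^2.$$
So this distance is $o(1)$, and $z\in N_t$ if $\gamma_{t+1}$ is small enough. Then $w_t=0$ and $b_t=0$. All active vertices of mesh $h_t$ are vertices of $N_t$, so (C3) gives $a_t=0$.

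Step 4: if $\operatorname{Gap}(x)\le\varepsilon_t$ and $a_t(x)=1$, then $|s-\sigma_t|<1/2$.

Suppose that $|s-\sigma_t|\ge1/2$. By Step 3, the earlier generations contribute nothing when we move $z$ or $s$. The later generations contribute less than $\varepsilon_t$ in modulus if $h'_{t+1}$ is small. It therefore suffices to find a move for which generation $t$ contributes at least $2\varepsilon_t$.

If $z\in\frac12N_{t-1}\subset\frac12Z$, then $w_t=0$. Moving $z$ by $\pm e_1/2$ contributes at least $2^{-t-2}h_t^{p-1}=2\varepsilon_t$.

If $z\notin\frac12N_{t-1}$, then (C3) gives $b_t\ge h_{t-1}/16$ for small $h_t$. Moving $s$ to $\sigma_t$ contributes at least $2^{-t-2}\gamma_t(h'_t)^p(h_{t-1}/16)^2$. This exceeds $2\varepsilon_t$ for small $h_t$.

Step 5: almost surely, $a_t(x_{n_t})=1$ for all large $t$.

Define a reference operator by replacing $a_u$ with $1$ for $u\ge t$, and $O_u$ with $0$ for $u>t$. It does not involve $N_t,N_{t+1},\dots$. Run the method on it for $n_t$ evaluations, and count the output as one more point. By (C4) and (5.4), the following two statements hold except with probability $O(2^{-t})$.

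- All functions $o_c$ of generations $u>t$ vanish at these $n_t+1$ points.
- At most $2^k(n_t+1)/m_t$ vertices have $o^t_c\ne0$ at any of them.

Given $N_1,\dots,N_{t-1}$, the cell $N_t$ is independent of this run. So it has one of those vertices with probability at most $4^k(n_t+1)/(m_tL_t)\le2^{-t}$. Outside these exceptional events, $A$ and the reference operator agree at all the points. The two runs then coincide, and $a_t(x_{n_t})=1$. The Borel–Cantelli lemma proves the claim.

By Fubini's theorem we can fix a problem for which Step 5 holds almost surely in the randomness of the method. If (b) holds, then (5.4) gives $\operatorname{Gap}(x_{n_t})\le\varepsilon_t$ for large $t$. By Step 4, the $s$-coordinate of $x_{n_t}$ is then within $1/2$ of $(-1)^t$. So (a) fails. □

**Theorem 5.3** *Assume (H). Suppose that, on every admissible problem, a method returns after $N$ evaluations a point with gap at most $\varepsilon$, with probability at least $1/2$. Then $N\ge c\,\varepsilon^{-1/\beta}$ for small $\varepsilon$, where $c=c(E,k,p,q)>0$.*

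*Proof* Extend a Brouwer function $\chi$ on $\{1,\dots,n\}^k$ to $\mathbb Z^k$ by letting it point towards the grid in the first coordinate that is out of range. Neighbours still never have opposite nonzero values. Put $h=1/(2n)$, and for weights $0\le v_c\le\theta_c(z)$ let
$$F_v=-h^{p-1}\sum_cv_c\,\chi(c/h).$$
Suppose that no vertex active at $z$ gives a zero of $\chi$. Then we can move $z$ by $1/2$, inside $Z$, in each of the directions $\chi(c/h)$ that occur. Hence
$$\sup_{z'\in Z}\langle F_v,z-z'\rangle\ge\tfrac12h^{p-1}\sum_cv_c.\tag{5.5}$$

First take $A=F_\theta$ on $Z$, which satisfies (5.1). One evaluation reads at most $2^k$ values of $\chi$. By (5.5), a point with gap below $h^{p-1}/2$ locates a zero after $2^k$ further readings. Repeating until success and using Lemma 2.4, we obtain $N=\Omega(\varepsilon^{-(k-1)/(p-1)})$.

Next take a chain system of length $m=\lfloor h^{-q}\rfloor$, whose radius is $O(1)$, and put $A=(F_o,B)$ on $Z\times Y$. It satisfies (5.1) by (C1), (C2) and (5.2). By (C3) and (5.5), a point with gap at most $2^{-k-2}h^p$ locates a zero.

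Simulate the method, reading $\chi(c/h)$ only when $o_c\ne0$, and abort if more than $2^kN/m$ readings are needed. By (C4) with $d$ large, this succeeds with probability at least $1/4$. Repetition finds a zero with $O(1+N/m)$ expected readings. Lemma 2.4 and the remark following it give $N=\Omega(mn^{k-1})$. Taking $h^p\asymp\varepsilon$, we obtain $N=\Omega(\varepsilon^{-(k-1+q)/p})$. □

## 6 Application

Say that a method *attains* an exponent $a$ if its gap is $O(n^{-a})$ uniformly over the admissible problems.

**Corollary 6.1** *Let $E$ be an infinite-dimensional Hilbert space and $q=2$, or let $E=L^r[0,1]$ with $1<r<\infty$ and $q=\max\{2,r\}$. Let $k\ge1$ and $1<p\le q/(q-1)$.*

(i) *The largest exponent attained by methods that converge weakly on every admissible problem is $\alpha$. A strongly convergent method attains it.*

(ii) *The supremum of the exponents attained by arbitrary methods is $\beta>\alpha$.*

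*Proof* These spaces satisfy (2.1) [23] and contain $\ell_q$. In $L^r$, use the Rademacher functions for $r\le2$ and disjointly supported functions for $r>2$. Part (i) follows from Theorems 4.2 and 5.2. For (ii), run the method of Theorem 3.3 with $\varepsilon=2^{-j}$ for increasing $j$, and apply Theorem 5.3. □

For $p=q=2$ the exponents are as follows.

| Rank | $1$ | $2$ | $3$ | $k\ge3$ |
|---|---|---|---|---|
| Convergent methods | $1/3$ | $1/4$ | $1/5$ | $1/(k+2)$ |
| Arbitrary methods | $1$ | $2/3$ | $1/2$ | $1/(k-1)$ |

## 7 Conclusion

In a $q$-uniformly convex space, admissible relaxed $\xi$-monotone problems can be solved by a strongly convergent shrinking projection method with rate $n^{-\alpha}$. No sign condition on $\xi$ and no Minty solution is needed. Under (H), this rate is optimal among all weakly convergent methods. Polynomially faster methods exist, but each of them fails to converge on some admissible problem, even when monotonicity is lost in only one direction. For $q>2$ and $q/(q-1)<p\le2$ the upper bounds remain valid, and we have not determined whether they are sharp.

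## References

1. Wangkeeree, R, Preechasilp, P: Iterative approximation methods for mixed equilibrium problems for a countable family of quasi-ϕ-asymptotically nonexpansive multivalued mappings in Banach spaces. Fixed Point Theory Appl. 2013, 251 (2013)
2. Fang, YP, Huang, NJ: Variational-like inequalities with generalized monotone mappings in Banach spaces. J. Optim. Theory Appl. 118, 327–338 (2003)
3. Mastroeni, G: On auxiliary principle for equilibrium problems. In: Equilibrium Problems and Variational Models, pp. 289–298. Kluwer (2003)
4. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. 341, 276–286 (2008)
5. Strodiot, JJ, Vuong, PT, Nguyen, TTV: A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces. J. Glob. Optim. 64, 159–178 (2016)
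6. Dinh, BV, Kim, DS: Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space. J. Comput. Appl. Math. 302, 106–117 (2016)
7. Diakonikolas, J, Daskalakis, C, Jordan, MI: Efficient methods for structured nonconvex-nonconcave min-max optimization. arXiv:2011.00364
8. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. 58, 486–491 (1992)
9. Lieder, F: On the convergence rate of the Halpern-iteration. Optim. Lett. 15, 405–418 (2021)
10. Diakonikolas, J: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In: COLT (2020)
11. Hirsch, MD, Papadimitriou, CH, Vavasis, SA: Exponential lower bounds for finding Brouwer fix points. J. Complexity 5, 379–416 (1989)
12. Chen, X, Deng, X: Matching algorithmic bounds for finding a Brouwer fixed point. J. ACM 55(3) (2008)
13. Chen, X, Teng, S-H: Paths beyond local search: a nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088
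14. Fan, K: A generalization of Tychonoff's fixed point theorem. Math. Ann. 142, 305–310 (1961)
15. Grünbaum, B: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. 10, 1257–1261 (1960)
16. Fan, K, Glicksberg, I, Hoffman, AJ: Systems of inequalities involving convex functions. Proc. Am. Math. Soc. 8, 617–622 (1957)
17. Nesterov, Y: Dual extrapolation and its applications to solving variational inequalities and related problems. Math. Program. 109, 319–344 (2007)
18. Nemirovski, A, Onn, S, Rothblum, UG: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35, 52–78 (2010)
19. Zhang, BH, Anagnostides, I, Tewolde, E, Berker, RE, Farina, G, Conitzer, V, Sandholm, T: Expected variational inequalities. arXiv:2502.18605
20. Allen-Zhu, Z: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: NeurIPS (2018)
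21. Tran, DQ, Le Dung, M, Nguyen, VH: Extragradient algorithms extended to equilibrium problems. Optimization 57, 749–776 (2008)
22. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
23. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. 16, 1127–1138 (1991)
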